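# REGATE: Rehearsal-Gated Editing with Minimax-Optimal Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-commit controller for sequential knowledge editing must decide on each edit before seeing the later edits with which it may interfere. Existing guarantees bound false alarms or certify single updates, but do not say how many edits a safe controller can keep. We determine the minimax answer. Suppose that, in hindsight, discarding an $\varepsilon$ fraction of the stream would keep the model safe throughout. Then the optimal online intervention rate is $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$, independently of the model size and the number of protected behaviors. Our framework, REGATE, attains this rate using held-out *rehearsal* streams, without knowing the request distributions. If deleting an edit never increases risk, it needs one rehearsal, one offline selection and at most one safety test per edit. One reused probe bank then certifies the population risk of all committed models. For arbitrary editors, the same rate is attainable with two rehearsals, provided that a rejected request may be replaced by a rehearsal edit. Both rehearsal counts are optimal, and in the general case replacement is necessary.

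## 1 Introduction

Knowledge editors write new facts into a language model through small parameter updates (Meng et al., 2022; 2023; Fang et al., 2024). These updates interact, and even a few can damage behavior that was meant to be preserved (Yang et al., 2024).

SAVER (Anonymous, 2026) addresses this with a statistical gate in front of the editor. It bounds the gate's false-alarm probability and its delay in detecting persistent excess risk. As its authors note, admission does not certify the admitted model. Nor does its theory compare the number of rejections with the number that were needed. The question behind such controllers therefore remains:

*How much of an edit stream must be given up to keep every committed model safe, compared with the best selection in hindsight?*

The first difficulty is delayed interference. An edit may pass every probe on arrival and still make most later edits unsafe. A gate can anticipate this by rehearsing on held-out edits, but its decisions then adapt to the rehearsal, which stops being a fair sample of the future. Reused probes are exposed to the same problem.

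REGATE controls this adaptation by the entropy of the hindsight decisions. Write $h$ for binary entropy in bits. Our contributions are as follows.

- For monotone interference, we give a gate that uses one rehearsal, is always safe, and rejects at most a $2\sqrt{h(\varepsilon)}$ fraction of requests in expectation. It can be built from any offline selection heuristic (Theorem 1).
- We certify population risk at all times with one probe bank, whose size is governed by the number of *offline* rejections (Theorem 2).
- For arbitrary editors and risks, we obtain the rate $4\sqrt{h(\varepsilon)}$ from two rehearsals (Theorem 3).
- We prove that the rate is optimal up to a constant, even for gates that know the request distributions. With fewer rehearsals, a gate can lose a constant fraction of a stream from which hindsight removes one edit (Theorems 4 and 5).

## 2 The Proposed Framework

Requests $x_1,\dots,x_T$ arrive in $T$ slots, with $x_t$ in a countable set $\mathcal E_t$. A *configuration* is a sequence $y$ with $y_t\in\mathcal E_t\cup\{\bot\}$, where $\bot$ means that no edit is applied. The base editor turns $y$ into a model by applying its entries in order. Write $y^{[t]}$ for $y$ with all slots after $t$ set to $\bot$. Logarithms are natural unless marked otherwise.

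### 2.1 Safety and the Hindsight Benchmark

Let $\ell(y,z)\in[0,1]$ be the loss of configuration $y$ on a random probe $z$, with zero loss when no edit is applied. It may combine locality and generality miscoverage, as in SAVER. For a tolerance $\theta\ge0$, define
$$R(y)=\mathbb E_z\,\ell(y,z),\qquad \rho(y)=\max_{t\le T}R(y^{[t]}),\qquad \mathcal S=\{y:\rho(y)\le\theta\}.$$
Members of $\mathcal S$ are called *safe*. Thus safety constrains every intermediate model. Theorems 1 and 3 use only that $\mathcal S$ contains the all-$\bot$ configuration, together with monotonicity where stated.

The family $\mathcal S$ is *monotone* if replacing an entry by $\bot$ preserves safety. This holds, for example, if the editor minimizes risk subject to storing the committed edits.

The benchmark $\mathrm{OPT}(x)$ is the least number of entries of $x$ that must be replaced by $\bot$ to make it safe.

### 2.2 Rehearsal Streams

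Before the first request, a gate receives $r$ rehearsal streams of length $T$.

**Assumption 1.** *The joint law of requests and rehearsals is unchanged by any permutation of the $r+1$ edits in any one slot.*

This holds if the requests are independent, with arbitrary unknown time-varying laws, and the rehearsals are independent copies. It also holds if a fixed dataset is dealt at random into $r+1$ streams. We assume it throughout. Requests do not react to the gate.

A gate may test the safety of any configuration assembled from $\bot$ and edits it has seen, each in its own slot. When $x_t$ arrives, it irrevocably chooses $Y_t$. It can *commit* ($Y_t=x_t$), *veto* ($Y_t=\bot$), or, where allowed, *substitute* a rehearsal edit of that slot. Its number of interventions is
$$N=|\{t:Y_t\ne x_t\}|.$$

### 2.3 The Shadow Stream

Our first gate, SWAP, uses one rehearsal $g$. An offline selector inspects $g$ and returns a set $D$ of slots whose deletion makes $g$ safe. The resulting configuration is the initial *shadow* $v$. Its rehearsal edits reserve room for future requests and are never deployed.

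**Edit Admission.** At slot $t$, SWAP draws an independent coin $C_t\sim\mathrm{Bernoulli}(\delta)$.

- If $t\in D$ or $C_t=1$, it vetoes $x_t$ and sets $v_t=\bot$.
- Otherwise it tests the shadow with $x_t$ in place of $g_t$. If this is safe, it makes the replacement and commits $x_t$. If not, it vetoes $x_t$ and keeps the shadow.

Call slot $t\notin D$ *blocked* if the replacement would be unsafe, whether or not the test is run. Let $M$ count the blocked slots, and let $F$ count those with $C_t=1$.

**Lemma 1.** *If $\mathcal S$ is monotone, then for every $d\subseteq[T]$,*
$$\mathbb E\big[2^F\,\mathbb I(D=d)\big]\le1.$$

*Proof.* See Appendix C.1. □

**Remark 1.** *Each random deletion at a blocked slot uses up one bit of the information in $D$. Since a $\delta$ fraction of blocked slots are deleted, the expected number of blocked slots is at most the entropy of $D$ divided by $\delta$.*

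## 3 Theoretical Analysis

### 3.1 Retention under Monotone Interference

For an integer $1\le K\le T$ and $\alpha\in(0,1)$, put
$$\Lambda=K\log(eT/K)+\log(3/\alpha).$$

**Theorem 1.** *Let $\mathcal S$ be monotone. For any offline selector, SWAP never substitutes, makes at most one safety test per request, and always outputs $Y\in\mathcal S$. Moreover:*

*(a) If $\mathbb E|D|\le\varepsilon T$ with $0<\varepsilon\le1/2$, then $\delta=\sqrt{h(\varepsilon)}$ gives*
$$\mathbb EN\le 2T\sqrt{h(\varepsilon)}.$$

*(b) If $\Lambda\le T$, then $\delta=\sqrt{\Lambda/T}$ gives*
$$\Pr\big(|D|\le K\ \text{ and }\ N>8\sqrt{\Lambda T}\big)\le\alpha.$$

*Proof.* See Appendix C.2. □

**Remark 2.** *An optimal selector has $\mathbb E|D|=\mathbb E\,\mathrm{OPT}(x)$, because $g$ and $x$ have the same law. The event $|D|\le K$ can be checked before deployment. Each test requires building the shadow model, which for an order-dependent editor means replaying its remaining edits.*

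### 3.2 Risk Control with One Probe Bank

Now suppose that $R$ is unknown. Draw $n$ i.i.d. probes once, independently of the edits, and let $\hat R,\hat\rho$ be the empirical versions of $R,\rho$.

We also relax monotonicity. Assume that deleting one edit increases each of $R$ and $\hat R$ by at most $c\ge0$. Adding an edit may have any effect. For $0<\gamma\le\theta$, define
$$\hat{\mathcal S}=\{y:\hat\rho(y)\le\theta-\gamma+c\,|y|_\bot\},$$
where $|y|_\bot$ counts the entries equal to $\bot$.

**Theorem 2.** *The family $\hat{\mathcal S}$ is monotone, and SWAP run on it satisfies the bounds of Theorem 1. If $n\ge\Lambda/(2\gamma^2)$, then*
$$\Pr\big(|D|\le K\ \text{ and }\ \exists t\le T:\ R(Y^{[t]})>\theta+cN\big)\le\alpha,$$
*even though the selector and all online tests use the same probes.*

*Proof.* See Appendix C.3. □

**Remark 3.** *For $c=0$, this certifies every committed model at level $\theta$. The bank has the size that a union bound over the offline selections would already require, so the online decisions add nothing to it. For $c=O(1/T)$, the extra risk $cN$ has mean $O(\sqrt{h(\varepsilon)})$ under Theorem 1(a).*

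### 3.3 Retention for Arbitrary Editors

Without monotonicity, a safe configuration may have no safe neighbors, so swapping can fail. Our second gate, TILT (Appendix B), weights each action by the safe completions that can be assembled from two rehearsals. It also corrects for what its earlier decisions reveal about those rehearsals.

**Theorem 3.** *Let $\mathcal S$ be arbitrary and $0<\varepsilon\le1/2$. With two rehearsals and substitution allowed, TILT with parameter $\varepsilon$ outputs $Y\in\mathcal S$ almost surely. If $\mathbb E\,\mathrm{OPT}(x)\le\varepsilon T$, then*
$$\mathbb EN\le4T\sqrt{h(\varepsilon)}.$$

*Proof.* See Appendix C.4. □

**Remark 4.** *Theorem 3 places no condition on the editor or the model. It is an information-theoretic result, since TILT makes exponentially many tests.*

## 4 Lower Bounds

We ask two questions. **RQ1.** Can any gate achieve a better rate? **RQ2.** Are the rehearsals and substitutions needed?

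### 4.1 Optimality of the Rate

**Theorem 4.** *There are constants $c_0,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $T\ge4/\varepsilon$, there is a monotone instance with independent requests in which:*

- *hindsight keeps the risk at zero with at most $\varepsilon T$ vetoes in expectation;*
- *every gate with $\mathbb ER(Y)\le1/2$ has $\mathbb EN\ge c_0T\sqrt{\varepsilon\log(1/\varepsilon)}$.*

*This holds even if the gate knows the instance and may substitute. The editor adds vectors to logits, and the loss is prediction-set miscoverage.*

*Proof.* See Appendix C.5. □

### 4.2 Necessity of the Resources

**Theorem 5.** *Let $T\ge3$, and consider a gate that is safe with probability at least $0.9$ on every instance of the relevant class. In each case below, some instance with independent requests has $\mathrm{OPT}\le1$ surely and $\mathbb EN\ge T/16$.*

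*(a) The gate has no rehearsal, and the class is monotone.*

*(b) The gate cannot substitute, and the class is unrestricted.*

*(c) The gate has one rehearsal and may substitute, and the class is unrestricted.*

*Proof.* See Appendix C.6. □

Combining Theorems 1, 3, 4 and 5 gives the full picture.

**Corollary 1.** *Let $\varepsilon$ be sufficiently small and $T\ge4/\varepsilon$. The minimax value of $\mathbb EN/T$ for almost surely safe gates, over instances with $\mathbb E\,\mathrm{OPT}\le\varepsilon T$, has the following order.*

| Setting | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| Monotone, vetoes only | $1$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ |
| Arbitrary, vetoes only | $1$ | $1$ | $1$ |
| Arbitrary, with substitution | $1$ | $1$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ |

**Remark 5.** *SAVER evaluates only edits that have already arrived, so Theorem 5(a) applies to it. No improvement of the monitor alone can give both safety and a vanishing rejection rate in the worst case.*

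## 5 Conclusion

Deciding before commit turns a hindsight rejection rate $\varepsilon$ into a minimax intervention rate $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$. This rate takes exactly one rehearsal for monotone interference and exactly two in general. The guarantees are worst-case, require a known horizon and exchangeable rehearsals, and are numerically useful only for small $\varepsilon$. For instance, Theorem 1(a) gives about $0.21$ at $\varepsilon=10^{-3}$. We report no experiments, and how nearly monotone practical editors are remains an empirical question.

## A Related Works

### A.1 Admission of Model Updates

SAVER supplies the pre-commit setting and the probe-defined risk. Balachandran (2026) and Ma & Wu (2026) study statistical tests for admitting individual updates. Our concern is how one admission restricts later ones. The step from a pointwise probability bound to generalization in Theorem 2 is the max-information argument of Dwork et al. (2015).

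### A.2 Online Selection and Concentration of Measure

For general downward-closed constraints with binary values, Rubinstein (2016) obtained competitive ratio $O(\log T)$, and Zhang (2026) obtained the optimal order $\log T/\log\log T$. These ratios guarantee a vanishing fraction of the hindsight optimum. Ratios near one are known under structure, such as packing with large budgets (Ghuge et al., 2025). Theorem 1 gives a ratio near one for every downward-closed constraint whenever hindsight keeps nearly everything. Theorem 5(b) adapts Rubinstein's example for non-monotone constraints.

Replacing simulated items by real ones is an existing idea. It appears in Rubinstein's secretary algorithm, in Abdi et al. (2026) for matroids, and in Aminian et al. (2026), who combine it with random discarding. The last of these starts from a stationary law built from known distributions. Lemma 1 permits a start from any offline solution on one sample. Its factor of two per forced coordinate is in the spirit of the coding lemma of Paturi et al. (1999).

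When requests are independent with known laws, Marton's (1986) coupling, applied to a randomly thinned stream, gives an upper bound of our order. Etesami et al. (2020) give an online algorithm for reaching a set of measure $p$ with $\mathrm{poly}(T/p)$ sampling calls. In our setting $p$ can be exponentially small. TILT builds on this coupling. Its new ingredient is the correction that lets two fixed streams stand in for the distribution while decisions remain online.

## B Algorithms

**Labels.** Draw $\sigma_1,\dots,\sigma_T$ independently and uniformly from $\{1,\dots,r+1\}$. In slot $t$, give the request label $\sigma_t$, the $i$th rehearsal edit label $\sigma_t+i$ (cyclically), and $\bot$ label $0$. Let $U$ be the array of edits indexed by slot and label.

For each value of $\sigma$, the array $U$ is a slotwise permutation of the original array. By Assumption 1, **$\sigma$ is therefore independent of $U$**. Given $U$, a label sequence is called safe if its configuration is safe. Equal edits may carry different labels.

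**Algorithm 1 (SWAP).** This is the procedure of Section 2.3. It uses labels only in its analysis.

**Algorithm 2 (TILT).** Here $r=2$. The gate draws $\sigma$ at the outset. Define distributions on $\{0,1,2,3\}$ by
$$w(0)=w(0\mid s)=\varepsilon,\qquad w(i)=\frac{1-\varepsilon}3,\qquad w(i\mid s)=\frac{1-\varepsilon}2\,\mathbb I(i\ne s)$$
for $i,s\in\{1,2,3\}$. Then $w=\frac13\sum_s w(\cdot\mid s)$. For $l\in\{0,1,2,3\}^T$ and $s\in\{1,2,3\}^T$, set
$$Z_t(l_{\le t},s_{>t})=\sum_{l_{>t}}\mathbb I(l\text{ is safe})\prod_{j>t}w(l_j\mid s_j),$$
$$\bar Z_t(l_{<t},s_{>t})=\sum_{l_t}w(l_t)Z_t(l_{\le t},s_{>t})=\frac13\sum_{s_t}Z_{t-1}(l_{<t},s_{\ge t}),$$
$$Q_t(l_t\mid l_{<t},s_{>t})=\frac{w(l_t)Z_t(l_{\le t},s_{>t})}{\bar Z_t(l_{<t},s_{>t})}.$$
Starting from $p_0\equiv1$, define
$$\bar p_t(l_{<t},s_{>t})=\frac13\sum_{s_t}p_{t-1}(l_{<t},s_{\ge t}),\qquad \nu_t(s_t\mid l_{<t},s_{>t})=\frac{p_{t-1}(l_{<t},s_{\ge t})}{3\,\bar p_t(l_{<t},s_{>t})},$$
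$$p_t(l_{\le t},s_{>t})=\bar p_t(l_{<t},s_{>t})\,Q_t(l_t\mid l_{<t},s_{>t}).$$
Put $\nu_t(0\mid\cdot)=0$. Where a denominator vanishes, use any fixed distribution.

When $x_t$ arrives, with earlier chosen labels $L_{<t}$:

1. Compute $Q=Q_t(\cdot\mid L_{<t},\sigma_{>t})$ and $\nu=\nu_t(\cdot\mid L_{<t},\sigma_{>t})$.
2. Set $L_t=\sigma_t$ with probability $\min\{1,Q(\sigma_t)/\nu(\sigma_t)\}$. Otherwise draw $L_t$ proportionally to $(Q-\nu)_+$.
3. Let $Y_t$ be the entry with label $L_t$.

This gate is online. Every value of $Z$ needed at time $t$ has $s_j=\sigma_j$ for $j>t$. Since $w(\sigma_j\mid\sigma_j)=0$, no future request is tested.

## C Proofs

### C.1 Proof of Lemma 1

The shadow is always safe, because it changes only by deletions and by replacements that pass the test. Let $V_t\in\{0,1,2\}^T$ be its label sequence after step $t$, and let $F_t$ be the count $F$ up to that step.

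Condition on $U$, on the coins $C$, and on any randomness of the selector. If $\mathcal S$ depends on an independent probe bank, condition on that too. Then $\sigma$ is still uniform.

Fix $d$. Let $\Omega_t$ consist of all label sequences whose zero set is exactly $d\cup\{j\le t:C_j=1\}$. We claim that, under this conditioning,
$$\phi_t(v):=\mathbb E\big[2^{F_t}\,\mathbb I(D=d,\ V_t=v)\big]\le\frac1{|\Omega_t|}\qquad(v\in\Omega_t).\tag{1}$$

For $t=0$, the event $V_0=v$ forces $\sigma_j=3-v_j$ for every $j\notin d$. This has probability $1/|\Omega_0|$. For the inductive step there are three cases.

*Case $t\in d$.* Nothing changes.

*Case $t\notin d$ and $C_t=0$.* Before step $t$, slot $t$ holds the rehearsal label. The step therefore applies the map $f$ that exchanges labels $1$ and $2$ in slot $t$ if the result is safe, and otherwise does nothing. This map is an involution on the safe members of $\Omega_{t-1}=\Omega_t$, and $F_t=F_{t-1}$. Hence $\phi_t(v)=\phi_{t-1}(f(v))$ for safe $v$, and $\phi_t(v)=0$ otherwise.

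*Case $t\notin d$ and $C_t=1$.* Now $|\Omega_t|=|\Omega_{t-1}|/2$. Each $v\in\Omega_t$ has two preimages, which differ only in slot $t$.

- If both are safe, the slot is not blocked in either, and $\phi_t(v)$ is the sum of their weights.
- If exactly one is safe, the slot is blocked, and $\phi_t(v)$ is twice that preimage's weight.
- If neither is safe, $\phi_t(v)=0$.

In each case $\phi_t(v)\le2/|\Omega_{t-1}|$, which proves (1). Summing (1) over $\Omega_T$ and removing the conditioning gives the lemma. □

### C.2 Proof of Theorem 1

The output $Y$ is obtained from the final shadow by deleting its remaining rehearsal edits, so it is safe. Also,
$$N\le|D|+\sum_tC_t+(M-F).\tag{2}$$

**(a)** Let $\pi(d)=\varepsilon^{|d|}(1-\varepsilon)^{T-|d|}$. These weights sum to one, so Lemma 1 gives $\mathbb E[\pi(D)2^F]\le1$. By Jensen's inequality,
$$\mathbb EF\le\mathbb E\log_2\frac1{\pi(D)}\le Th(\varepsilon).$$
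The last step holds because $\log_2(1/\pi(d))$ is affine and nondecreasing in $|d|$.

Whether slot $t$ is blocked is determined before $C_t$ is drawn, so $\mathbb EF=\delta\,\mathbb EM$. Substituting in (2),
$$\frac{\mathbb EN}T\le\varepsilon+\delta+\frac{1-\delta}\delta\,h(\varepsilon)=2\sqrt{h(\varepsilon)}+\varepsilon-h(\varepsilon)\le2\sqrt{h(\varepsilon)}.$$

**(b)** There are at most $(eT/K)^K$ sets of size at most $K$. We have three moment bounds:
$$\mathbb E\big[2^F\,\mathbb I(|D|\le K)\big]\le(eT/K)^K,\qquad \mathbb E\big[2^{-F}(1-\delta/2)^{-M}\big]=1,\qquad \mathbb E\,2^{\sum_tC_t}\le e^{\delta T}.$$
The first follows from Lemma 1. The second holds because each blocked slot contributes a factor $2^{-C_t}/(1-\delta/2)$ of conditional mean one. The third follows from independence of the coins.

Apply Markov's inequality to each at level $\alpha/3$. Outside an event of probability at most $\alpha$, the condition $|D|\le K$ implies
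$$F\log2\le\Lambda,\qquad \frac{\delta M}2\le F\log2+\log\frac3\alpha\le2\Lambda,\qquad \sum_tC_t\le\frac{\delta T+\Lambda}{\log2}.$$
Since $K\le\Lambda\le\sqrt{\Lambda T}$, inequality (2) gives $N\le(1+2/\log2+4)\sqrt{\Lambda T}\le8\sqrt{\Lambda T}$. □

### C.3 Proof of Theorem 2

Deleting one edit removes at most one edit from each prefix. It therefore increases $\rho$ and $\hat\rho$ by at most $c$, while increasing $|y|_\bot$ by one. So $\hat{\mathcal S}$ is monotone, and it contains the all-$\bot$ configuration. Appendix C.1 allows an independent bank, so Appendix C.2 applies unchanged.

Condition on $U$, $C$ and the selector's randomness. Call a label sequence $v$ *bad* if $\rho(v)>\hat\rho(v)+\gamma$. For fixed $v$, Hoeffding's inequality at a prefix maximizing $R$ shows that $v$ is bad with probability at most $e^{-2n\gamma^2}$.

By (1), for every realization of the bank, the event $\{D=d,\ V_T=v\}$ has conditional probability at most $1/|\Omega_T|$. The set $\Omega_T$ depends only on $d$ and $C$. Hence
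$$\Pr(|D|\le K,\ V_T\text{ bad})\le\sum_{|d|\le K}\ \sum_{v\in\Omega_T}\frac{\Pr(v\text{ bad})}{|\Omega_T|}\le(eT/K)^Ke^{-2n\gamma^2}\le\alpha.$$

If $V_T$ is not bad, then $V_T\in\hat{\mathcal S}$ gives $\rho(V_T)\le\theta+c|V_T|_\bot$. The output $Y$ results from $N-|V_T|_\bot$ further deletions. Thus $\rho(Y)\le\theta+cN$. □

### C.4 Proof of Theorem 3

Below, the functions of Algorithm 2 are evaluated along the realized $(L,\sigma)$. Let $u$ be uniform on $\{1,2,3\}$, and put $H=Th(\varepsilon)\log2$.

**Step 1: the conditional laws.** We claim that
$$\Pr(L_{\le t}=l_{\le t}\mid U,\ \sigma_{>t}=s_{>t})=p_t(l_{\le t},s_{>t}).$$
This is trivial for $t=0$. Suppose it holds for $t-1$. Since $\sigma_t$ is uniform given $(U,\sigma_{>t})$, Bayes' rule shows that $\nu_t$ is the law of $\sigma_t$ given $(U,L_{<t},\sigma_{>t})$.

Step 2 of the algorithm is the maximal coupling of $\nu_t$ with $Q_t$. Under the same conditioning, $L_t$ therefore has law $Q_t$, and $L_t\ne\sigma_t$ with probability $\mathrm{TV}(\nu_t,Q_t)$. The claim for $t$ follows.

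**Step 2: safety.** We have $Z_0>0$ because the all-zero sequence is safe. If $Z_{t-1}>0$, then $\bar Z_t\ge Z_{t-1}/3>0$. Since $Q_t(L_t)>0$ almost surely, also $Z_t>0$. Hence $Z_T=\mathbb I(L\text{ is safe})=1$.

**Step 3: the initial weight.** Form a stream $x'$ by choosing one of the two rehearsal edits uniformly in each slot. By Assumption 1, $x'$ has the law of $x$. Given the rehearsals, $Z_0$ is the probability that $x'$ is safe after each entry is deleted independently with probability $\varepsilon$. Counting only an optimal deletion set gives
$$Z_0\ge\mathbb E_{x'}\big[\varepsilon^{\mathrm{OPT}(x')}(1-\varepsilon)^{T-\mathrm{OPT}(x')}\big].$$
Jensen's inequality and $\mathbb E\,\mathrm{OPT}\le\varepsilon T$ give $\mathbb E[-\log Z_0]\le H$.

**Step 4: information about the rehearsals.** Define the finite quantities
$$A=\sum_t\mathbb E\,\mathrm{KL}(Q_t\|w),\qquad B=\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|u).$$
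By definition, $p_t/p_{t-1}=Q_t(L_t)/(3\nu_t(\sigma_t))$. Telescoping and using Step 1,
$$A-B=\mathbb E\log\frac{p_T(L)}{\prod_tw(L_t)}\ge0.\tag{3}$$
The inequality holds because $p_T$ is the law of $L$ given $U$, so the middle term is an average of relative entropies.

**Step 5: bounding $A$.** We have $Z_t/\bar Z_t=Q_t(L_t)/w(L_t)$ and $Z_{t-1}/\bar Z_t=\kappa_t(\sigma_t)$, where
$$\kappa_t(s)=\sum_iw(i\mid s)\frac{Q_t(i)}{w(i)}.$$
Telescoping $\log Z_t$ and using $Z_T=1$,
$$A=\mathbb E[-\log Z_0]+\sum_t\mathbb E\log\kappa_t(\sigma_t).\tag{4}$$

Write $q=1-Q_t(0)$ and $Q_t(s)=q\mu(s)$ for $s=1,2,3$, where $\mu$ is a probability vector. Put $\Delta=\mu-u$. Direct substitution gives $\kappa_t(s)=1-\frac32q\Delta(s)$.

The entries of $\Delta$ sum to zero, so $\|\Delta\|_\infty\le\frac12\|\Delta\|_1$. With Pinsker's inequality, this gives $\|\Delta\|_2^2\le\frac12\|\Delta\|_1^2\le\mathrm{KL}(\mu\|u)$. The chain rule gives $q\,\mathrm{KL}(\mu\|u)\le\mathrm{KL}(Q_t\|w)$. Therefore
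$$\mathbb E_u\kappa_t^2=1+\tfrac34q^2\|\Delta\|_2^2\le1+\tfrac34\mathrm{KL}(Q_t\|w).$$
Jensen's inequality, applied to $\log(\kappa_t^2u/\nu_t)$ under $\nu_t$, now yields
$$2\,\mathbb E_{\nu_t}\log\kappa_t\le\mathrm{KL}(\nu_t\|u)+\log\mathbb E_u\kappa_t^2\le\mathrm{KL}(\nu_t\|u)+\tfrac34\mathrm{KL}(Q_t\|w).$$
Insert this in (4), and use Step 3 and (3):
$$A\le H+\tfrac12B+\tfrac38A\le H+\tfrac78A.$$
Thus $B\le A\le8H$.

**Step 6: interventions.** We have $\mathrm{TV}(u,w)=\varepsilon$. The triangle inequality, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb EN\le\sum_t\mathbb E\,\mathrm{TV}(\nu_t,Q_t)\le\sqrt{TB/2}+\varepsilon T+\sqrt{TA/2}\le\varepsilon T+4T\sqrt{h(\varepsilon)\log2}.$$
Finally, $\varepsilon\le\frac12h(\varepsilon)\le\frac12\sqrt{h(\varepsilon)}$ and $\frac12+4\sqrt{\log2}<4$. □

### C.5 Proof of Theorem 4

**Construction.** Let $m=\lceil1/\varepsilon\rceil$, $s=\sqrt{m\log m}$ and $\tau=m/2-0.65s$. Choose $\varepsilon_0$ small enough that $\tau>0$ and the estimates below hold. Split the stream into $b=\lfloor T/(2m)\rfloor\ge T/(4m)$ blocks of length $2m$. Leftover slots have no effect.

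Each block has its own probe, with a reference token of logit $\tau$ and $m$ competing tokens of initial logit $0$. The loss is $1$ if the reference token is outside the top $m$, that is, if all competitors exceed $\tau$. The risk is the average loss over the $b$ probes.

Slot $j\le m$ of a block has one possible edit, which adds $m$ to competitor $j$. Each of the last $m$ requests adds an independent uniform vector in $\{0,1\}^m$ to the competitors. All increments are nonnegative, so the instance is monotone.

Let $S_j$ be the total that the last $m$ requests would add to competitor $j$. The $S_j$ are independent $\mathrm{Binomial}(m,1/2)$ variables.

**Hindsight.** If $z\to\infty$ and $z=o(m^{1/6})$, then $\Pr(S_j\le m/2-z\sqrt m/2)$ is asymptotic to the standard normal tail at $z$ (Feller, 1968, §VII.6). Taking $z=1.3\sqrt{\log m}$ gives $\Pr(S_j\le\tau)=m^{-0.845+o(1)}$.

Hence, except with probability at most $\exp(-m^{0.15})$, some $S_j\le\tau$. In that case vetoing slot $j$ keeps the block's loss at zero throughout. Otherwise, veto the whole block. The expected cost is at most $2$ per block, and so at most $T/m\le\varepsilon T$ in total.

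**Online gates.** In a given block, let $J$ be the set of vetoed slots among the first $m$. It is independent of $(S_j)$. Let $G$ be the event that $|J|\le m^{0.6}$ and $S_j\le m/2-0.6s$ for some $j\in J$. Hoeffding's inequality gives
$$\Pr(G)\le m^{0.6}m^{-0.72}\le1/4.$$

Suppose the block's final loss is zero and $G$ fails. If $|J|>m^{0.6}$, the gate has already intervened more than $0.05s$ times. Otherwise, some competitor $j\in J$ ends at or below $\tau$, although $S_j>\tau+0.05s$. Each intervention in the second half lowers that logit by at most one. So there are again at least $0.05s$ interventions.

If $\mathbb ER(Y)\le1/2$, the expected number of blocks with zero loss is at least $b/2$. Therefore
$$\mathbb EN\ge0.05s\Big(\frac b2-\frac b4\Big)\ge\frac T{320}\sqrt{\frac{\log m}m}.$$
Since $1/\varepsilon\le m\le2/\varepsilon$, the theorem follows. □

### C.6 Proof of Theorem 5

Each family below contains all prefixes $y^{[t]}$ of its members. It therefore arises from the loss $\mathbb I(y\notin\mathcal S)$ with any $\theta\in[0,1)$. Unused slots do not affect safety. Unless specified otherwise, a slot has one possible edit.

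**(a)** Let $m=\lfloor T/2\rfloor$. In instance $j\in[m]$, a configuration is unsafe exactly when slot $j$ and at least one of the slots $m+1,\dots,2m$ are nonempty. This family is monotone, and $\mathrm{OPT}=1$.

Through slot $m$, every testable configuration is safe. So the probability $a_i$ of committing slot $i\le m$ does not depend on $j$. If the gate commits slot $j$ and stays safe, it must veto the next block of $m$ requests. In instance $j$, therefore,
$$\mathbb EN\ge\sum_{i\le m}(1-a_i)+m(a_j-0.1).$$
The average over $j$ is $0.9m\ge T/16$.

**(b)** Let $x_2$ be a fair bit. A configuration is safe if all slots after the second are empty, or if $y_2=\mathbb I(y_1\ne\bot)$. Hindsight needs at most one veto, in slot $1$.

The decision $Y_1$ is independent of $x_2$. With probability $1/2$, a gate that cannot substitute is therefore unable to meet the second condition. Hence $\mathbb EN\ge0.4(T-2)\ge T/16$.

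**(c)** Let $m=\lfloor(T-1)/2\rfloor$ and number the slots from $0$. Requests in slots $1,\dots,m$ are uniform on ten values. Choose $j\in[m]$ uniformly, and a uniformly random Boolean function $f_j$ of the entries in slots $1,\dots,j$. A configuration is safe if slots $m+1,\dots,2m$ are empty, or if
$$y_1,\dots,y_m\ne\bot\quad\text{and}\quad f_j(y_1,\dots,y_j)=\mathbb I(y_0\ne\bot).$$
Again $\mathrm{OPT}\le1$.

Couple these instances by using the same requests $x$, rehearsal $g$ and gate randomness, and setting
$$f_j(y_1,\dots,y_j)=f_m(y_1,\dots,y_j,g_{j+1},\dots,g_m).$$
Given $(x,g)$, each $f_j$ is uniformly random, so it is independent of $(x,g)$ as required. Through the decision in slot $j$, tests can use only $g_i$ or $\bot$ in slots $i>j$. All answers, and hence the decisions $Y_0,\dots,Y_j$, therefore agree in instances $j$ and $m$.

In the run on instance $m$, let $I_t=\{Y_t\ne x_t\}$ for $t\in[m]$. Let $E_t$ be the event that one of $Y_1,\dots,Y_t$ is $\bot$, or that
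$$f_m(Y_1,\dots,Y_t,g_{t+1},\dots,g_m)\ne\mathbb I(Y_0\ne\bot).$$
If one of $Y_1,\dots,Y_{t-1}$ is $\bot$, then $E_t$ holds. Otherwise, when $x_t\ne g_t$, the value $f_m(Y_1,\dots,Y_{t-1},x_t,g_{t+1},\dots,g_m)$ has not been involved in any test before slot $t$, so it is a fair bit. If that bit is wrong, then $I_t$ or $E_t$ occurs. Hence $\Pr(I_t)+\Pr(E_t)\ge0.45$.

In instance $j$, the event $E_j$ forces the gate either to be unsafe or to veto slots $m+1,\dots,2m$. Averaging over $j$,
$$\mathbb EN\ge\frac1m\sum_{j=1}^m\Big[\sum_{t\le j}\Pr(I_t)+m\big(\Pr(E_j)-0.1\big)\Big]\ge0.45\sum_{t=1}^m\frac{m-t+1}m-0.1m=\frac m8+0.225\ge\frac T{16}.$$
Some fixed pair $(j,f_j)$ therefore has at least this expected loss. □
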